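# A Short Proof of the Limit Theorem for Power M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Frahm, Nordhausen and Oja found the limit distributions of the power M-estimators of location, scatter and shape for complete, independent and identically elliptically distributed data, under three regularity conditions on the score. Their proof draws on four earlier papers. We obtain the result, under the same conditions, from one first-order expansion and one Gaussian moment formula. The same computation covers location and shape for Tyler's weight function, where the regularity conditions must be imposed on the normalized estimating equation. We also prove their two theorems on M-estimation with incomplete data: asymptotic normality under the regularity conditions when data are missing completely at random, and the scaling identity for power weights under elliptical distributions.

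**Keywords:** Elliptical distribution; Homogeneous function; Location; M-estimation; Missing data; Scatter; Shape.

## 1. Motivation

The empirical mean and covariance matrix are unreliable when the data have heavy tails. The estimators of Tyler (1987) and Hettmansperger and Randles (2002) avoid this problem by using only the directions of the standardized residuals. Frahm et al. (2018), henceforth FNO, connect these extremes by the power M-estimators, which depend on a tail index $\alpha\in[0,1]$.

FNO prove four theorems on M-estimation.[^1] Their Theorem 2 is a general sandwich formula, and their Theorem 3 shows that the power weights are correctly scaled for every pattern of missing values. Both have short proofs. Their Theorems 4 and 5 give the explicit limit distributions for complete and independent elliptical data, and we regard this pair as the main theorem. Its proof takes the location limit from Maronna (1976), the scatter constants from Tyler (1982), the case $\alpha=1$ from Hettmansperger and Randles (2002), and the passage to shape from Frahm (2009).

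The other general results known to us do not give this theorem directly. Dümbgen et al. (2015) allow power weights, but with a known center. Lopuhaä (2024, Theorem 2) estimates the center too, but requires a density, fourth moments and weight functions of bounded variation. The framework of Maronna (1976) itself requires $\xi w(\xi)$ to be bounded, where $w$ is the weight function for scatter. This fails for power weights with $\alpha<1$.

Our proof uses none of these results. It is short for three reasons.

1. A power weight satisfies $\xi w'(\xi)=-\alpha w(\xi)$. Hence, the only radial moment in the expected derivative of the scatter score is the one already fixed by the scaling condition.
2. The expected derivative acts on location, shape and scale by three scalars. Thus, we divide by three numbers and invert no operator.
3. At $\alpha=1$ only the third scalar vanishes, and neither location nor shape depends on it. So this case needs no separate theory.

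The tools are classical. The separation of a scatter equation into its trace and its trace-free part can be found in Huber (1981, Ch. 8) and Dümbgen et al. (2015, Section 6.3), which are the closest precedents. Lopuhaä (2024) writes the second scatter constant in the form used below. Tyler (1983) observed that this constant does not affect scale-invariant functions. Comparing spherical with Gaussian expectations is also an old device (see, e.g., Gupta and Varga, 1994, Folland, 2001). Our contribution is to reduce the whole theorem to one elementary computation.

For the sandwich formula we claim no real simplification: our argument is that of FNO, written without densities. For the scaling condition we dispense with the marginal representation of Cambanis et al. (1981). Like FNO, and unlike several of the works cited above, we assume that the estimator exists and that the score admits a Taylor expansion.

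## 2. Notation and Definitions

Let $(X_1,R_1),(X_2,R_2),\ldots$ be possibly dependent copies of $(X,R)$. Here $X$ is an $m$-dimensional random vector, and the nonzero vector $R\in\{0,1\}^m$ marks its observed components. For a fixed response $r$, we write $x_r$ for the observed part of a vector $x$ and $S_r$ for the corresponding principal submatrix of a matrix $S$.

The parameter $\vartheta\in\mathbb R^q$ and the $\mathbb R^q$-valued scores $\psi_r$ are supposed to satisfy

$$\mathrm E\big(\psi_r(\vartheta;X_r)\big)=0\tag{1}$$

for every possible response $r$. An M-estimator $\hat\vartheta$ is a zero of $\Psi_n=n^{-1}\sum_{i=1}^n\psi_{R_i}\big(\cdot\,;(X_i)_{R_i}\big)$. Let $H_n$ be the Jacobian of $\Psi_n$ at $\vartheta$. The regularity conditions are as follows.

**A1:** $n^{1/2}\big(\Psi_n(\vartheta)-\mathrm E\Psi_n(\vartheta)\big)\to N_q(0,F)$, where $F=\lim_{n\to\infty} n\operatorname{Cov}\big(\Psi_n(\vartheta)\big)$.

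**A2:** $H=\mathrm E(H_1)$ exists and is invertible, and $H_n\to H$ in probability.

**A3:** $\Psi_n(\hat\vartheta)=\Psi_n(\vartheta)+H_n(\hat\vartheta-\vartheta)+o_{\mathrm p}(n^{-1/2})$.

FNO require slightly more, namely that $H_n$ is invertible and that the remainder in A3 is $O_{\mathrm p}(n^{-1})$.

Throughout, $I$ is the $m\times m$ identity matrix, $\operatorname{vec}$ stacks the columns of a matrix, and $K$ is the commutation matrix, i.e., $K\operatorname{vec}M=\operatorname{vec}M^\top$.

## 3. M-Estimation for Incomplete and Dependent Data

The data are missing completely at random if the following condition holds.

**MCAR:** $R$ is independent of $X$.

**Theorem 1** (FNO, Theorem 2)**.** *Under (1), A1–A3 and MCAR,*

$$\hat\vartheta-\vartheta=-H^{-1}\Psi_n(\vartheta)+o_{\mathrm p}(n^{-1/2}),\tag{2}$$

*and $n^{1/2}(\hat\vartheta-\vartheta)\to N_q\big(0,H^{-1}F(H^{-1})^\top\big)$.*[^2]

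## 4. Estimation of Location and Scatter

From now on, $X$ is elliptically distributed, i.e.,

$$X=\mu+\Lambda VU.$$

The $m\times m$ matrix $\Lambda$ is invertible, $U$ is uniform on the unit sphere, and $V>0$ is independent of $U$. The scatter matrix is $\Sigma=\Lambda\Lambda^\top$. No density is required. The following standard fact supplies all spherical integrals that we need.

**Lemma 1.** *Let $Z\sim N_m(0,I)$. Suppose that $f$ is measurable, bounded on the unit sphere and positively homogeneous of degree $k\ge0$. If $\mathrm E(V^k)<\infty$, then*

$$\mathrm Ef(VU)=\frac{\mathrm E(V^k)}{\mathrm E\|Z\|^k}\,\mathrm Ef(Z).$$

*In particular, for every symmetric matrix $A$,*

$$\mathrm E(UU^\top)=\frac Im,\qquad \mathrm E\big((U^\top AU)\,UU^\top\big)=\frac{2A+(\operatorname{tr}A)I}{m(m+2)}.\tag{3}$$

The parameter is now $\vartheta=(\mu,\Sigma)$. Consider a response $r$ with $d$ observed components and a candidate value $(t,S)$, where $S$ is positive definite. Put $\xi=(x_r-t_r)^\top S_r^{-1}(x_r-t_r)$. The scores for location and scatter are

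$$v(\xi^{1/2})\,\big\langle S_r^{-1}(x_r-t_r)\big\rangle,\qquad \big\langle w_d(\xi)\,S_r^{-1}(x_r-t_r)(x_r-t_r)^\top S_r^{-1}-S_r^{-1}\big\rangle,\tag{4}$$

where $\langle\cdot\rangle$ fills the unobserved positions with zeros.[^3]

## 5. The Power Weight Functions

### 5.1. The Scaling Condition

For $0\le\alpha\le1$, the power weight functions are

$$v(\xi^{1/2})=\xi^{-\alpha/2},\qquad w_d(\xi)=c_d\Big(\frac\xi m\Big)^{-\alpha},\qquad c_d=\frac{\mathrm B\big(\frac d2+1,\frac{m-d}2\big)}{\mathrm B\big(\frac d2+1-\alpha,\frac{m-d}2\big)},$$

where $\mathrm B$ is the beta function and $c_m=1$. A positive factor can be moved between $\Lambda$ and $V$. As in FNO (Eqs. 11 and 16), it is fixed by requiring that

$$\mathrm E(W)=m,\qquad\text{where}\quad W=m^\alpha V^{2(1-\alpha)}.\tag{5}$$

For $\alpha=1$ this is no restriction.

**Theorem 2** (FNO, Theorem 3 and Eqs. 13–15)**.** *Let $0\le\alpha\le1$ and assume (5). Then the scores (4) with power weights satisfy (1). Moreover, if $1\le d\le m$ and $\beta\sim\mathrm{Beta}\big(\frac d2,\frac{m-d}2\big)$ is independent of $V$, with $\beta=1$ for $d=m$, then*

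$$\mathrm E\big(w_d(V^2\beta)\,V^2\beta\big)=d.$$

### 5.2. Asymptotic Distributions

In this section the data are complete, $X_i=\mu+\Lambda V_iU_i$, and $W_i=m^\alpha V_i^{2(1-\alpha)}$. We denote the power M-estimators by $\hat\mu$ and $\hat\Sigma$.

Let $\sigma^2$ be a scale function, i.e., a positive differentiable function of a positive definite matrix that is homogeneous of degree 1 and satisfies $\sigma^2(I)=1$. The shape matrix is $\Omega=\Sigma/\sigma^2(\Sigma)$, and its estimator is $\hat\Omega=\hat\Sigma/\sigma^2(\hat\Sigma)$. Put $\Upsilon=I_{m^2}-(\operatorname{vec}\Omega)J$, where $J$ is the Jacobian of $\sigma^2$ at $\Omega$.

The case $\alpha=1$, in which we assume that $m>1$, needs a convention. The scores (4) then leave the scale of $\hat\Sigma$ undetermined, and A2 cannot hold unless the normalization is part of the estimating equation. Hence, for $\alpha=1$ we take $\sigma^2(\Sigma)=1$ and add

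$$\big(1-\sigma^2(S)\big)S^{-1}\tag{6}$$

to the scatter score. Conditions A1–A3 refer to the resulting score. The product of $S$ and the original scatter score has trace $w_m(\xi)\xi-m=0$. Therefore, the new equation holds if and only if the original one holds and $\sigma^2(\hat\Sigma)=1$. So the estimators $\hat\mu$ and $\hat\Omega$ are those of FNO.

We split the estimation error into location, shape and scale by writing

$$\hat\mu-\mu=\Lambda\hat h,\qquad\hat\Sigma-\Sigma=\Lambda\hat A_0\Lambda^\top+\hat a\,\Sigma,\qquad\operatorname{tr}\hat A_0=0.\tag{7}$$

The next result does not require independence.

**Proposition 1.** *Let $0\le\alpha\le1$. Suppose that the data are complete and identically elliptically distributed, and that (5) and A1–A3 hold. Then $\hat a=O_{\mathrm p}(n^{-1/2})$ and, up to terms of order $o_{\mathrm p}(n^{-1/2})$,*

$$\Big(1-\frac\alpha m\Big)\mathrm E(V^{-\alpha})\,\hat h=\frac1n\sum_{i=1}^nV_i^{1-\alpha}U_i,\tag{8}$$

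$$\Big(1-\frac{2\alpha}{m+2}\Big)\hat A_0=\frac1n\sum_{i=1}^nW_i\Big(U_iU_i^\top-\frac Im\Big),\tag{9}$$

$$(1-\alpha)\,\hat a=\frac1n\sum_{i=1}^n\Big(\frac{W_i}m-1\Big).\tag{10}$$

The main theorem follows by computing the variances of the three summands. Define

$$\gamma_1=\frac{(m+2)\,\mathrm E(W^2)}{m\,(m+2-2\alpha)^2}\qquad\text{and, for }\alpha<1,\qquad\gamma_2=\frac{\operatorname{Var}(W)}{m^2(1-\alpha)^2}-\frac{2\gamma_1}m.$$

These are the constants of FNO in a shorter form (see Section A.6).

**Theorem 3** (FNO, Theorems 4 and 5)**.** *Let $0\le\alpha\le1$, with the above convention for $\alpha=1$. Suppose that the data are complete, independent and identically elliptically distributed, and that (5) and A1–A3 hold.*

*(i) We have*

$$n^{1/2}(\hat\mu-\mu)\longrightarrow N_m\Big(0,\ \frac m{(m-\alpha)^2}\,\frac{\mathrm E(V^{2(1-\alpha)})}{\mathrm E^2(V^{-\alpha})}\,\Sigma\Big).$$

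*(ii) If $\alpha<1$, then*

$$n^{1/2}\operatorname{vec}(\hat\Sigma-\Sigma)\longrightarrow N_{m^2}\Big(0,\ \gamma_1(I_{m^2}+K)(\Sigma\otimes\Sigma)+\gamma_2(\operatorname{vec}\Sigma)(\operatorname{vec}\Sigma)^\top\Big).$$

*(iii) If $m>1$, then*

$$n^{1/2}\operatorname{vec}(\hat\Omega-\Omega)\longrightarrow N_{m^2}\Big(0,\ \gamma_1\Upsilon(I_{m^2}+K)(\Omega\otimes\Omega)\Upsilon^\top\Big).$$

*The convergence is joint, and the limit in (i) is independent of those in (ii) and (iii).*

For $\alpha=1$, the limits in (i) and (iii) do not change when a factor is moved between $\Lambda$ and $V$. Thus, the choice $\sigma^2(\Sigma)=1$ costs no generality.

## A. Proofs

### A.1. Proof of Theorem 1

By MCAR and (1),

$$\mathrm E\Psi_n(\vartheta)=\sum_r\mathrm P(R=r)\,\mathrm E\big(\psi_r(\vartheta;X_r)\big)=0.$$

So A1 gives $n^{1/2}\Psi_n(\vartheta)\to N_q(0,F)$. By A3, $H_n(\hat\vartheta-\vartheta)=-\Psi_n(\vartheta)+o_{\mathrm p}(n^{-1/2})$. By A2, $H_n^{-1}$ exists with probability tending to 1 and converges in probability to $H^{-1}$. Slutsky's theorem yields both assertions. ∎

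### A.2. Proof of Lemma 1

Homogeneity and independence give $\mathrm Ef(VU)=\mathrm E(V^k)\,\mathrm Ef(U)$. The direction of $Z$ is uniform and independent of $\|Z\|$, so also $\mathrm Ef(Z)=\mathrm E\|Z\|^k\,\mathrm Ef(U)$. This proves the first assertion.

For (3), take $V=1$. The first identity follows from $\mathrm E(ZZ^\top)=I$. The second follows from $\mathrm E(Z_iZ_jZ_kZ_l)=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, which gives $\mathrm E\big((Z^\top AZ)ZZ^\top\big)=2A+(\operatorname{tr}A)I$ and $\mathrm E\|Z\|^4=m(m+2)$. ∎

### A.3. Proof of Theorem 2

Put $e_d=\mathrm E\big((\chi^2_d)^{1-\alpha}\big)=2^{1-\alpha}\,\Gamma(\frac d2+1-\alpha)/\Gamma(\frac d2)$. Expressing the beta functions by gamma functions, we find that $c_d=d\,e_m/(m\,e_d)$.

The standardized observation is $Y=\Sigma_r^{-1/2}(X_r-\mu_r)=VPU$, where $P$ is a $d\times m$ matrix with $PP^\top=I_d$. Since $PZ\sim N_d(0,I_d)$, symmetry gives $\mathrm E\big(\|PZ\|^{-2\alpha}PZ(PZ)^\top\big)=(e_d/d)I_d$. Lemma 1 with $k=2(1-\alpha)$ and (5) now yield

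$$\mathrm E\big(w_d(\|Y\|^2)\,YY^\top\big)=c_d\,\frac m{e_m}\,\frac{e_d}d\,I_d=I_d.\tag{11}$$

This is (1) for the scatter score. The location score is integrable by (5) and odd in $U$, so its mean is zero too.

Finally, $\|Y\|^2=V^2\|PU\|^2$. The second factor is distributed like $\|PZ\|^2/\|Z\|^2$, i.e., like $\beta$. Taking the trace in (11) completes the proof. ∎

### A.4. Proof of Proposition 1

Complete data satisfy MCAR. Hence, Theorems 1 and 2 give $\hat\vartheta-\vartheta=O_{\mathrm p}(n^{-1/2})$ and

$$-H(\hat\vartheta-\vartheta)=\Psi_n(\vartheta)+o_{\mathrm p}(n^{-1/2}).\tag{12}$$

This relation is preserved by an affine change of the parameter. It is also preserved if we apply to the score a nonrandom invertible linear map that depends smoothly on the parameter, because the extra term from the product rule has mean zero by (1).

Thus, we may write $t=\mu+\Lambda h$ and $S=\Lambda(I+A)\Lambda^\top$, and remove the outer factors $S^{-1}$ and $\Lambda$ from (4). The scores become

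$$\xi^{-\alpha/2}(VU-h)\qquad\text{and}\qquad m^\alpha\xi^{-\alpha}(VU-h)(VU-h)^\top-I-A.$$

To first order in $(h,A)$,

$$\xi=(VU-h)^\top(I+A)^{-1}(VU-h)=V^2\big(1-2U^\top h/V-U^\top AU\big).$$

To the same order, the two scores are therefore

$$V^{1-\alpha}U\;-\;V^{-\alpha}(I-\alpha UU^\top)h\;+\;\Big[\frac\alpha2V^{1-\alpha}(U^\top AU)U\Big]$$

and

$$WUU^\top-I\;-\;\big(A-\alpha W(U^\top AU)UU^\top\big)\;+\;\Big[\frac WV\big(2\alpha(U^\top h)UU^\top-hU^\top-Uh^\top\big)\Big].$$

The linear terms are integrable by A2. In particular, $\mathrm E(V^{-\alpha})<\infty$, since $\operatorname{tr}(I-\alpha UU^\top)=m-\alpha>0$. The terms in square brackets are odd in $U$ and so have mean zero.

Write $A=A_0+aI$ with $\operatorname{tr}A_0=0$. By (3) and $\mathrm E(W)=m$,

$$-H(h,A)=\Big(\big(1-\tfrac\alpha m\big)\mathrm E(V^{-\alpha})\,h,\ \ \big(1-\tfrac{2\alpha}{m+2}\big)A_0+(1-\alpha)\,aI\Big).$$

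Hence, the location part, the trace-free part and the trace of (12) are (8), (9) and (10).

For $\alpha=1$ we must also account for (6), which has become $(1-\sigma^2(S))(I+A)$. It vanishes at $A=0$, and its derivative there takes values in the multiples of $I$. So it affects neither (8) nor (9), while (10) reads $0=0$. ∎

### A.5. Proof of Theorem 3

The right-hand sides of (8)–(10) are linear functions of $\Psi_n(\vartheta)$. By A1 and independence, after multiplication by $n^{1/2}$ they are jointly asymptotically normal, with mean zero and the finite covariance of

$$V^{1-\alpha}U,\qquad W(UU^\top-I/m),\qquad W/m-1.$$

The first of these variables is odd in $U$, whereas the others are even. The second has mean zero given $V$, whereas the third is a function of $V$. Thus, they are uncorrelated and the three limits are independent.

**Location.** By (3), the first variable has covariance matrix $\mathrm E(V^{2(1-\alpha)})I/m$. Together with (7) and (8), this proves (i).

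**Scatter.** For a symmetric matrix $M$ put $B=\Lambda^\top M\Lambda$. By (3),

$$\mathrm E\Big(U^\top BU-\frac{\operatorname{tr}B}m\Big)^2=\frac{2\operatorname{tr}(B^2)-\frac2m(\operatorname{tr}B)^2}{m(m+2)}.$$

So (9) shows that $n^{1/2}\operatorname{tr}(M\Lambda\hat A_0\Lambda^\top)$ has asymptotic variance $\gamma_1\big\{2\operatorname{tr}(M\Sigma M\Sigma)-\frac2m(\operatorname{tr}M\Sigma)^2\big\}$. This equals $(\operatorname{vec}M)^\top C_0\operatorname{vec}M$, where

$$C_0=\gamma_1\Big\{(I_{m^2}+K)(\Sigma\otimes\Sigma)-\frac2m(\operatorname{vec}\Sigma)(\operatorname{vec}\Sigma)^\top\Big\}.$$

For antisymmetric $M$, both $\operatorname{tr}(M\Lambda\hat A_0\Lambda^\top)$ and $C_0\operatorname{vec}M$ vanish. Hence, the symmetric matrix $C_0$ is the asymptotic covariance matrix of $n^{1/2}\operatorname{vec}(\Lambda\hat A_0\Lambda^\top)$.

If $\alpha<1$, then by (10) the term $\hat a\Sigma$ in (7) adds

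$$\frac{\operatorname{Var}(W)}{m^2(1-\alpha)^2}\,(\operatorname{vec}\Sigma)(\operatorname{vec}\Sigma)^\top$$

to $C_0$. This proves (ii).

**Shape.** By homogeneity, $\sigma^2$ has the same Jacobian at $\Sigma$ as at $\Omega$. So the map $S\mapsto S/\sigma^2(S)$ has derivative $\Upsilon/\sigma^2(\Sigma)$ at $\Sigma$. This map is constant along rays, whence $\Upsilon\operatorname{vec}\Sigma=0$. Since $\hat\Sigma-\Sigma=O_{\mathrm p}(n^{-1/2})$, it follows from (7) that

$$\operatorname{vec}(\hat\Omega-\Omega)=\frac{\Upsilon\operatorname{vec}(\Lambda\hat A_0\Lambda^\top)}{\sigma^2(\Sigma)}+o_{\mathrm p}(n^{-1/2}).$$

The asymptotic covariance matrix is $\Upsilon C_0\Upsilon^\top/\{\sigma^2(\Sigma)\}^2=\gamma_1\Upsilon(I_{m^2}+K)(\Omega\otimes\Omega)\Upsilon^\top$, which proves (iii).

The limit in (i) comes from (8), and those in (ii) and (iii) come from (9) and (10). This gives the joint convergence and the independence. ∎

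### A.6. Agreement with the Constants of FNO

FNO state their Theorem 4 in terms of

$$\tau_1=\frac{m^{2\alpha}\,\mathrm E(V^{4(1-\alpha)})}{m(m+2)}=\frac{\mathrm E(W^2)}{m(m+2)},\qquad\tau_2=\frac{1-\alpha}{m^{1-\alpha}}\,\mathrm E(V^{2(1-\alpha)})=1-\alpha,$$

where the last equality is (5). Thus, $\gamma_1=(m+2)^2\tau_1/(m+2\tau_2)^2$, as in their statement. Further, $\operatorname{Var}(W)/m^2=\tau_1-1+2\tau_1/m$ and

$$(m+2\tau_2)^2-(m+2)^2\tau_2^2=m(1-\tau_2)\{m+(m+4)\tau_2\}.$$

This leads to their expression

$$\gamma_2=\frac{(\tau_1-1)-2\tau_1(\tau_2-1)\{m+(m+4)\tau_2\}/(m+2\tau_2)^2}{\tau_2^2}.$$

Finally, (5) gives $m^{1-\alpha}+2(1-\alpha)\mathrm E(V^{2(1-\alpha)})/m=m^{-\alpha}(m+2-2\alpha)$. Hence,

$$\gamma_1=\frac{m+2}m\,\frac{\mathrm E(V^{4(1-\alpha)})}{\big(m^{1-\alpha}+2(1-\alpha)\mathrm E(V^{2(1-\alpha)})/m\big)^2},$$

which is the factor in their Theorem 5.

[^1]: Theorem and equation numbers of FNO refer to the working paper. Their Theorem 1 concerns maximum likelihood in a known parametric family and is not treated here.

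[^2]: FNO print $H^{-1}FH^{-1}$, which is the same for symmetric $H$. In general the transpose is needed. For the score $M(x-\vartheta)$ with invertible $M$, and independent data with covariance matrix $I$, the estimator is the sample mean, whereas $H^{-1}FH^{-1}=M^\top M^{-1}$.

[^3]: FNO also halve the diagonal of the scatter score. This fixed invertible linear map changes neither the estimators nor the validity of A1–A3.
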